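# The Exact Asymptotic Cost of Integration with Stochastic Gradients via Stein Control Variates and Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior expectations are often computed from noisy, unbiased evaluations of the gradient of a log-density. This paper determines the smallest asymptotic mean square error, including its constant, that any adaptive algorithm can achieve, in the local minimax sense. The dimension is fixed, the noise is non-degenerate and drawn afresh at each evaluation, and mild regularity and tail conditions are imposed. For a scalar integrand, the constant is the square of an optimal transport cost. It is attained by a Stein control variate, and it can be exponentially smaller, in the height of an energy barrier, than for any method whose evaluations are distributed according to the target. When exact samples can also be bought, the constant is given by a variance objective with an $L^1$ penalty. For well-conditioned strongly log-concave targets, Lipschitz integrands, isotropic noise and a sample price proportional to the noise variance, stochastic gradient descent comes within any fixed tolerance of this optimum at a training cost polynomial in the dimension.

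## 1 Introduction

The task studied here is to compute $\Pi[f]=\int f\,d\Pi$, where $f:\mathbb R^d\to\mathbb R^q$ is known and $\Pi$ has a positive density $\pi$. The score $s=\nabla\log\pi$ can be evaluated at any point $x$, but only with a mean-zero error of covariance $\Sigma(x)$. This is the usual model for stochastic gradient Markov chain Monte Carlo (MCMC).

For finding the mode of $\pi$, the best possible use of $n$ such evaluations is understood. Averaged stochastic gradient descent (SGD) has asymptotic covariance $H^{-1}\Sigma H^{-1}/n$, where $H$ is the Hessian of $-\log\pi$ at the mode, and this is locally minimax (Polyak and Juditsky, 1992; Duchi and Ruan, 2021). To my knowledge, no corresponding constant was known for integration.

The answer comes from control variates (CVs). Si et al. (2020) construct CVs $\mathcal Lu$ from a Stein operator $\mathcal L$, and select $u$ by running SGD on a regularized version of $J(u)=\mathrm{Var}_\Pi[f+\mathcal Lu]$. Their concern is that a CV may cost more than it saves. Suppose that a noisy score costs $1$ and an exact sample from $\Pi$ costs $\gamma$. Under Assumption 1 below, the optimal local minimax error for a budget $n\to\infty$ turns out to be $\kappa/\sqrt n$, where

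$$\kappa=\inf_u\Big\{\sqrt{\gamma J(u)}+\Pi\big[\|u\Sigma^{1/2}\|_F\big]\Big\}. \tag{1}$$

The costs therefore dictate the regularizer, and with that regularizer Stein CVs are optimal among all adaptive algorithms. When only stochastic gradients are available ($\gamma=\infty$) and $f$ is scalar, $\kappa$ is the Wasserstein-1 distance between the positive and negative parts of $(f-\Pi[f])\Pi$, in the metric defined by $\Sigma$.

The paper is arranged as follows. Section 2 reviews earlier work, and Section 3 describes the model and two estimators. Section 4 states the lower bound, its attainment, and a polynomial-time guarantee for a class of log-concave targets. Section 5 evaluates the constant on test problems.

## 2 Background

Three lines of work bear directly on the problem.

- **Stein CVs** were developed by Assaraf and Caffarel (1999), Mira et al. (2013) and Oates et al. (2017), and unified by Si et al. (2020). The closest methods to those below are due to Friel et al. (2016) and Baker et al. (2019), who insert unbiased score estimates into polynomial CVs. These works do not establish optimality among all algorithms.
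- **Stochastic gradient samplers** have mainly been compared through rates. Stochastic gradient Langevin dynamics has error of order $n^{-1/3}$ (Teh et al., 2016). Multilevel versions reach $n^{-1/2}$ up to logarithms under convexity conditions (Giles et al., 2020). Piecewise deterministic samplers avoid discretization bias when bounds on the stochastic gradient are available (Bierkens et al., 2019).
- **Lower bounds** for sampling with stochastic gradients were obtained by Chatterji et al. (2022). They concern the worst-case order of the cost of one approximate sample.

The proofs also borrow several ideas.

- A constant of $L^1$ type is characteristic of optimal design for a linear functional (Elfving, 1952). For a ratio of normalizing constants, the analogous quantity is the length of an optimal path (Gelman and Meng, 1998). Minimal flows with prescribed divergence go back to Beckmann (1952).
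- Here $\Pi[f]$ is a nonlinear functional of an unknown function. Linearizing about a pilot estimate leaves a quadratic bias, which ordinarily requires a pilot error of $o(n^{-1/4})$; see Balakrishnan et al. (2023). The smoothness assumed below does not provide this. The bias is removed instead by combining the Stein identity with a series estimator of the exponential (Bhanot and Kennedy, 1985).
- The result in high dimensions rests on the polynomial approximation theorem of Bizeul (2026) and on estimates of Klartag and Putterman (2021). Its use of a semigroup for Lipschitz approximation is in the spirit of Ambrosio et al. (2018).

## 3 Methods

Section 3.1 fixes the model. Section 3.2 derives the objective (1) and an SGD method for it. Section 3.3 gives an estimator that also works without samples.

### 3.1 Problems, Algorithms and Control Variates

A *problem* $P$ consists of a positive $C^1$ density $\pi$ and a measurable family of noise laws. Two kinds of call are available.

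- A *score call* at $x$ costs $1$ and returns $s(x)+\zeta_x$, where $\zeta_x$ has mean zero and covariance $\Sigma(x)$.
- A *sample call* costs $\gamma\in(0,\infty]$ and returns a draw from $\Pi$.

Every call uses fresh randomness. An *algorithm with budget $n$* chooses each call using the earlier answers and its own randomness, spends at most $n$ on every run, and returns an estimate $T$. Arithmetic and access to $f$ are not charged.

For $u:\mathbb R^d\to\mathbb R^{q\times d}$, the Langevin Stein operator is $\mathcal Lu=\nabla\cdot u+us$, with the divergence taken along rows. For $q\times d$ matrix fields write

$$|u|_\Sigma=\|u\Sigma^{1/2}\|_F,\qquad |G|_{\Sigma^{-1}}=\|G\Sigma^{-1/2}\|_F .$$

These pointwise norms are dual under $G:u=\mathrm{tr}(Gu^\top)$. Variances and covariances of vectors are summed over components.

### 3.2 Selection of a Control Variate

Let $\gamma<\infty$, and fix $a>0$ and a field $u$ with $\Pi[\mathcal Lu]=0$. Draw $X\sim\Pi$, let $\bar S$ be the mean of $\lceil\sqrt\gamma\,|u(X)|_\Sigma/a\rceil$ score calls at $X$, and put

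$$Y=f(X)+\nabla\cdot u(X)+u(X)\bar S. \tag{2}$$

Empty averages are zero throughout. Then $Y$ is unbiased, and its variance and expected cost satisfy

$$\mathrm{Var}[Y]\le\frac a{\sqrt\gamma}\Big(\frac{\sqrt\gamma J(u)}a+\Pi|u|_\Sigma\Big),\qquad
\mathrm{Cost}[Y]\le\Big(1+\frac1\gamma\Big)\frac{\sqrt\gamma}a\big(\sqrt\gamma\,a+\Pi|u|_\Sigma\big).$$

An average of independent copies of $Y$ with total expected cost $n$ has mean square error $\mathrm{Var}[Y]\,\mathrm{Cost}[Y]/n$. For every $c\in\mathbb R^q$, the arithmetic–geometric mean inequality gives

$$\sqrt{\mathrm{Var}[Y]\,\mathrm{Cost}[Y]}\le\sqrt{1+1/\gamma}\;F(u,c,a), \tag{3}$$

where

$$F(u,c,a)=\frac{\sqrt\gamma}2\Big(\frac{\Pi|f+\mathcal Lu-c|^2}a+a\Big)+\Pi|u|_\Sigma .$$

The function $F$ is jointly convex, and its infimum over $(c,a)$ is the objective in (1). We define $\kappa$ by (1), with $u$ ranging over $C_c^\infty$. For $\gamma=\infty$ we take the limit as $\gamma\uparrow\infty$.

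When $\Sigma$ is known, $F$ can be minimized by SGD over a linear family $u_\theta$. At each step, draw $X\sim\Pi$ and two independent batch means $S^1,S^2$ of score calls at $X$. Set $e^j=f(X)+\nabla\cdot u_\theta(X)+u_\theta(X)S^j-c$ and differentiate

$$\frac{\sqrt\gamma}2\Big(\frac{e^1\cdot e^2}a+a\Big)+|u_\theta(X)|_\Sigma \tag{4}$$

with respect to $(\theta,c,a)$. The result is an unbiased subgradient of $F$.

### 3.3 An Estimator for Every Sample Price

The next estimator allows $\gamma=\infty$ and does not require $\Sigma$ to be known. Put

$$K=\lceil\log n\rceil,\qquad R=e^{K^{1/4}},\qquad b=\lceil e^{K^{1/2}}\rceil,\qquad r=\lceil e^{K^{3/4}}\rceil .$$

Every power of $R$ is $o(b)$, while $K^2b=o(r)$ and $r=n^{o(1)}$. Let $B$ be the open ball of radius $R$ about the origin.

**1. Pilot.** Take an $n^{-1/(4d)}$-net of $B$ with $n^{1/4+o(1)}$ points. At each point, make $K^2$ groups of $\lceil\sqrt n\rceil$ pairs $(S,S')$ of score calls. Estimate $s$ and $\Sigma$ by entrywise medians of the group means of $S$ and $(S-S')(S-S')^\top/2$. Extend these estimates to $B$ by nearest neighbours.

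Next choose a polynomial $\ell$ and a matrix polynomial $\Gamma$, both with rational coefficients and with $\Gamma$ positive definite on $\bar B$. Choose them so that the uniform distance from $(\nabla\ell,\Gamma)$ to the estimates is within $1/n$ of its infimum. Let $\hat\Pi$ have density $\hat\pi\propto e^\ell1_B$, and write $\hat{\mathcal L}u=\nabla\cdot u+u\nabla\ell$ and $\hat c=\hat\Pi[f]$.

**2. Training.** Choose $u\in C_c^\infty(B)$ to minimize $\kappa_1+\kappa_2$ to within $1/n$, where

$$g=f-\hat c+\hat{\mathcal L}u,\qquad \kappa_1=\sqrt{\min(\gamma,n^2)\,\hat\Pi|g|^2},\qquad\kappa_2=\hat\Pi|u|_\Gamma .$$

There are countably many possible pilots, so this choice is measurable. Divide the budget as

$$n_j=(1-1/K)\,n\,\frac{\kappa_j+1/K}{\kappa_1+\kappa_2+2/K},\qquad j=1,2.$$

**3. Weights.** For $x\in B$, let $D$ be the mean of $b$ independent copies of $x\cdot(S-\nabla\ell(tx))$, where $t$ is uniform on $[0,1]$ and $S$ is a score call at $tx$. From independent copies $D_1,\dots,D_K$ form

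$$\omega(x)=1+\sum_{j=1}^K\frac{D_1\cdots D_j}{j!}.$$

Every use of $\omega$ makes new calls.

**4. Estimation.** Let $T_1$ be the mean of $g1_B$ over $\lfloor n_1/\gamma\rfloor$ sample calls. Put $m=\lfloor n_2/r\rfloor$ and simulate $X_1,\dots,X_m$ from the known density $|u|_\Gamma\hat\pi/\kappa_2$. With $\bar S_i$ the mean of $r$ score calls at $X_i$, set

$$T_2=\frac{\kappa_2}m\sum_{i=1}^m\omega(X_i)\,\frac{u(X_i)\big(\bar S_i-\nabla\ell(X_i)\big)}{|u(X_i)|_\Gamma},$$

or $T_2=0$ if $\kappa_2=0$. Let $\bar\omega$ be the mean of $\omega$ at $m$ further points simulated from $\hat\Pi$. Return

$$\hat c+T_1+\frac{T_2}{\max(\bar\omega,1/2)},$$

projected onto the ball of radius $R$ in $\mathbb R^q$.

The pilot costs $n^{3/4+o(1)}$ and the weights cost at most $2nKb/r=o(n/K)$. The budget is therefore respected once $n$ exceeds a threshold depending only on $d$. For smaller $n$, return zero.

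## 4 Theoretical Assessment

The results are stated here and proved in Appendix A. They use the following conditions, which do not include convexity.

**Assumption 1.** There are $A\ge1$ and $\alpha\in(0,1]$ such that, for all $x,y$ with $|x-y|\le1$:

1. $\int e^{|z|^\alpha}d\Pi(z)<\infty$;
2. $|f(x)|+\mathbb E|\zeta_x|^4\le(2+|x|)^A$ and $\Sigma(x)\succeq I/A$;
3. $|s(x)-s(y)|+\|\Sigma(x)-\Sigma(y)\|\le(2+|x|)^A|x-y|^\alpha$.

The integrand may be discontinuous. The first result identifies $\kappa$ geometrically.

**Proposition 1.** Under Assumption 1, for every $\gamma\in(0,\infty]$,

$$\kappa=\max\big\{\mathrm{Cov}_\Pi[f,h]:\ |\nabla h|_{\Sigma^{-1}}\le1\text{ a.e.},\ \mathrm{Var}_\Pi[h]\le\gamma\big\}, \tag{5}$$

where $h:\mathbb R^d\to\mathbb R^q$ is locally Lipschitz. The supremum over $h\in C_c^\infty$ has the same value.

For $q=1$ and $\gamma=\infty$, Kantorovich–Rubinstein duality turns (5) into

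$$\kappa=W_1\big((f-\Pi[f])_+\Pi,\ (f-\Pi[f])_-\Pi\big),$$

where a path $x_t$ has length $\int|\Sigma(x_t)^{1/2}\dot x_t|\,dt$.

An algorithm could return the correct answer to one problem by guessing, so optimality must be measured over a neighbourhood. Let $\mathcal N_n(\rho)$ consist of the problems $P'$ such that the law of a score call at $x$:

- is the same as under $P$ when $|x|>\rho$;
- has density in $[1-\rho/\sqrt n,\,1+\rho/\sqrt n]$ relative to its law under $P$ when $|x|\le\rho$.

Define

$$\mathcal R_n(T,\rho)=\sup_{P'\in\mathcal N_n(\rho)}n\,\mathbb E_{P'}\big|T-\Pi'[f]\big|^2 .$$

**Theorem 1.** Fix $d$, $f$ and $\gamma\in(0,\infty]$.

(i) For every $P$ satisfying Assumption 1 and every sequence of algorithms $T_n$ with budget $n$,

$$\lim_{\rho\to\infty}\liminf_{n\to\infty}\mathcal R_n(T_n,\rho)\ge\kappa^2 .$$

(ii) The algorithms $T_n$ of Section 3.3, which do not depend on $P$, satisfy

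$$\limsup_{n\to\infty}\mathcal R_n(T_n,\rho)\le\kappa^2$$

for every such $P$ and every $\rho$.

A consistent sampler with a constant batch size typically distributes its score calls according to $\Pi$. The next result shows what this can lose, whatever post-processing follows.

**Proposition 2.** Let Assumption 1 hold and $\gamma=\infty$. Suppose that $T_n$ makes $n$ score calls, and that under $P$ the empirical distribution of their locations converges weakly in probability to $\Pi$. Then

$$\lim_{\rho\to\infty}\liminf_{n\to\infty}\mathcal R_n(T_n,\rho)\ge\kappa_\Pi^2:=\sup_{0\ne h\in C_c^\infty}\frac{\mathrm{Cov}_\Pi[f,h]^2}{\Pi|\nabla h|_{\Sigma^{-1}}^2}.$$

The pilot in Section 3.3 uses a grid, so Theorem 1(ii) gives no useful guarantee at budgets polynomial in $d$. For log-concave targets, the SGD method of Section 3.2 avoids this difficulty.

**Theorem 2.** Fix $\beta\ge1$, $\lambda>0$ and $\delta\in(0,1)$. There are $k$ and $C$, depending only on $(\beta,\lambda,\delta)$, for which the following holds in every dimension. In addition to Assumption 1, suppose that:

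1. $\pi\propto e^{-V}$ with $V$ smooth, $I\preceq\nabla^2V\preceq\beta I$ and $|\nabla V(0)|\le d$;
2. $f$ is scalar and $1$-Lipschitz;
3. $\Sigma=\sigma^2I$ for a known $\sigma\ge1$, and $\gamma=\lambda^2\sigma^2$.

Then projected, averaged SGD on (4), over polynomial fields of degree at most $k$, returns $(u,a)$ for which the unbiased estimator (2) satisfies

$$\mathbb E\sqrt{\mathrm{Var}[Y]\,\mathrm{Cost}[Y]}\le\sqrt{1+1/\gamma}\,(\kappa+\delta\sigma).$$

The outer expectation is over training. Training takes at most $(2d)^C$ steps, each with one sample call and $2\lceil\sigma^2\rceil$ score calls.

The benchmark $\kappa$ is the optimum over all algorithms for that particular target and integrand. For $f(x)=x_1$ and $\lambda\ge1$, taking $h=\sigma x_1$ in (5) gives $\kappa\ge\sigma/\beta$. The term $\delta\sigma$ is then a relative error of at most $\delta\beta$.

## 5 Assessment on Test Problems

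Formula (5) allows several cases to be worked out exactly. The first three have $\gamma=\infty$.

**Gaussian posterior mean.** Let $\Pi=\mathcal N(\mu,H^{-1})$ and $f(x)=x$, with $\Sigma$ constant. Integration by parts gives $\mathrm{Cov}_\Pi[f,h]=\Pi[\nabla h:H^{-1}]$, so a linear $h$ is optimal and

$$\kappa^2=\mathrm{tr}(H^{-1}\Sigma H^{-1}).$$

This recovers the Polyak–Juditsky constant, as it should, since the mean and mode coincide.

**Gaussian mixture.** Let $\Pi=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$ with $a\ge1$, and take $f(x)=x$ and $\Sigma=\sigma^2$. For independent $X,X'\sim\Pi$,

$$\mathrm{Cov}_\Pi[f,h]=\tfrac12\mathbb E\big[(f(X)-f(X'))(h(X)-h(X'))\big].$$

Hence $h=\sigma x$ is optimal for every non-decreasing $f$. In Proposition 2, take smooth approximations to the function that clips $x$ to $[-1,1]$. Its covariance with $x$ is at least $a/2$, and $\Pi([-1,1])\le e^{-(a-1)^2/2}$. Thus

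$$\kappa^2=\sigma^2(1+a^2)^2,\qquad\kappa_\Pi^2\ge\tfrac14\sigma^2a^2e^{(a-1)^2/2}.$$

The weights of the modes depend on the score between them, where a sampler rarely evaluates it.

**Tail probability.** Let $\Pi=\mathcal N(0,1)$, $f=1_{(a,\infty)}$ with $a>0$, and $\Sigma=\sigma^2$. The same argument gives $\kappa=\sigma\pi(a)$. By the Mills ratio bound, the optimal asymptotic relative error is at most $\sigma(a+1/a)/\sqrt n$.

**When scores are not worth their price.** Let $\gamma<\infty$ and let $f$ be $C^1$ and non-constant. Plain Monte Carlo has constant $\gamma\mathrm{Var}_\Pi[f]$. By the equality case of Cauchy–Schwarz in (5), this equals $\kappa^2$ if and only if

$$\gamma\,\sup_x|\nabla f(x)|^2_{\Sigma^{-1}}\le\mathrm{Var}_\Pi[f].$$

When this holds, no use of the scores improves the local minimax constant. When it fails, a Stein CV improves it strictly.

## 6 Conclusion

Under Assumption 1, the asymptotic cost of integration with stochastic gradients is determined by a convex problem over Stein fields. Without samples, and for scalar integrands, that problem is optimal transport. With samples, it is the variance objective of Si et al. (2020) combined with an $L^1$ penalty.

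The model excludes reuse of one mini-batch at several adaptively chosen points, which can reduce the cost. The estimator of Section 3.3 is optimal in calls, and no bound is claimed for its arithmetic. In Theorem 2 the exponent depends on $\gamma/\sigma^2$, so the theorem does not cover $\gamma=\infty$. Whether the constant can be approached in polynomial time without samples remains open.

## A Proofs of Theoretical Results

### A.1 Some Elements from Convex Analysis

**Lemma 1.** Let $p$ be a probability measure with a positive $C^1$ density on an open set $\Omega$, and let $\mathcal L_p$ be its Stein operator. Let $\Gamma$ be a continuous positive definite matrix field, $g\in L^2(p)$ and $\lambda>0$. Let $\mathcal V$ be a linear space of smooth fields with $\mathcal L_pu\in L^2(p)$ and $p|u|_\Gamma<\infty$. Then

$$\inf_{u\in\mathcal V}\big\{\lambda\|g+\mathcal L_pu\|_{L^2(p)}+p|u|_\Gamma\big\}=\max_{h,G}\,p[g\cdot h].$$

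The maximum is over pairs with $\|h\|_{L^2(p)}\le\lambda$, $|G|_{\Gamma^{-1}}\le1$ and

$$p[h\cdot\mathcal L_pu+G:u]=0\quad\text{for all }u\in\mathcal V. \tag{6}$$

For $\mathcal V=C_c^\infty(\Omega)$, condition (6) says that $h$ has a locally Lipschitz version with $\nabla h=G$.

*Proof.* The objective is the maximum of $p[h\cdot(g+\mathcal L_pu)+G:u]$ over the two balls. Their product is convex, and is compact for the weak topology on $h$ and the weak-* topology on $G\Gamma^{-1/2}$. The expression is continuous and affine in $(h,G)$, and affine in $u$. The minimax theorem (Sion, 1958) therefore exchanges the infimum and the maximum. The infimum over $u$ is $p[g\cdot h]$ if (6) holds, and $-\infty$ otherwise.

Writing $p$ also for the density, we have $p\,\mathcal L_pu=\nabla\cdot(pu)$. Fields of the form $pu$ approximate every compactly supported test field in $C^1$. For $\mathcal V=C_c^\infty(\Omega)$, condition (6) therefore identifies the locally bounded field $G$ as the weak gradient of $h$. ∎

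**Lemma 2.** Under Assumption 1, there are a constant $C$ and numbers $\varepsilon_R\to0$ with the following property. Let $h$ be locally Lipschitz on the ball $B$ of radius $R$, with $h(0)=0$ and $|\nabla h|_{\Sigma^{-1}}\le1$. Then $|h(x)|\le(2+|x|)^C$, and there is $\tilde h\in C_c^\infty$ with

$$|\nabla\tilde h|_{\Sigma^{-1}}\le1,\qquad\|\tilde h-h1_B\|_{L^2(\Pi)}\le\varepsilon_R .$$

*Proof.* The matrix $\Sigma$ grows at most polynomially, so integration along rays gives the bound on $h$.

Project the values of $h$ onto the ball of radius $\sqrt R$. This does not increase the norm of any directional derivative. Then multiply by a smooth cutoff that is supported in $B$, equals one on $B/2$ and has gradient $O(1/R)$. Since $\Sigma\succeq I/A$, the result satisfies the gradient constraint up to a factor $1+O(R^{-1/2})$.

The result agrees with $h$ wherever $|x|\le R/2$ and $(2+|x|)^C\le\sqrt R$. By dominated convergence, its $L^2(\Pi)$ distance from $h1_B$ tends to zero uniformly in $h$. Mollification at a sufficiently small scale preserves both properties, because $\Sigma$ is continuous. Finally, divide by $1+O(R^{-1/2})$. ∎

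### A.2 Proof of Proposition 1

For $\gamma<\infty$, apply Lemma 1 with $p=\Pi$, $\Gamma=\Sigma$, $g=f-\Pi[f]$ and $\lambda=\sqrt\gamma$. Adding a constant to $h$ does not change $\Pi[g\cdot h]$, so the norm constraint may be replaced by the variance constraint.

By the first assertion of Lemma 2, the gradient constraint alone bounds $\mathrm{Var}_\Pi[h]$. The variance constraint is thus inactive for all large $\gamma$, which gives the case $\gamma=\infty$.

Finally, apply Lemma 2 to $h-h(0)$ for a maximizer $h$, and let $R\to\infty$. The resulting functions converge to $h-h(0)$ in $L^2(\Pi)$. They satisfy the variance constraint after division by $1+o(1)$. ∎

### A.3 Proof of Theorem 1(i) and Proposition 2

**A parametric family.** Fix $\varepsilon>0$ and $h\in C_c^\infty$ feasible in (5). For $t\in\mathbb R^q$, let $\pi_t\propto\pi e^{t\cdot h}$ and $\psi(t)=\Pi_t[f]$. Then $\psi$ is smooth and $\nabla\cdot\psi(0)=\mathrm{Cov}_\Pi[f,h]$.

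Let $\zeta_x^M$ be $\zeta_x1\{|\zeta_x|\le M\}$ minus its mean, and put

$$\Sigma_M(x)=\mathbb E\big[\zeta_x\zeta_x^\top1\{|\zeta_x|\le M\}\big].$$

The fourth moment bound shows that $\Sigma_M\to\Sigma$ uniformly on the support of $h$. Also $\mathbb E[\zeta_x^M\zeta_x^\top]=\Sigma_M(x)$, and the covariance matrix of $\zeta_x^M$ is at most $\Sigma_M(x)$.

For large $M$, define $\xi_x=\nabla h(x)\Sigma_M(x)^{-1}\zeta_x^M$ on the support of $h$, and $\xi_x=0$ elsewhere. Then $\xi_x$ is uniformly bounded and

$$\mathbb E\xi_x=0,\qquad\mathbb E[\xi_x\zeta_x^\top]=\nabla h(x),\qquad\mathbb E|\xi_x|^2\le(1+\varepsilon)|\nabla h(x)|^2_{\Sigma^{-1}}. \tag{7}$$

For small $t$, reweight the law of a score call at $x$ by $1+t\cdot\xi_x$. Its mean becomes $s+\nabla(t\cdot h)=\nabla\log\pi_t$, so this defines a problem $P_t$. For each $a>0$ there is $\rho$ such that $P_t\in\mathcal N_n(\rho)$ whenever $|t|\le a/\sqrt n$ and $n$ is large.

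**Information.** Let $\Lambda_t$ be the likelihood ratio of the algorithm's transcript under $P_t$ relative to $P$. It has one factor per call, since the rules for choosing calls do not depend on $t$. The number of calls is bounded.

Under $P_t$, the vector $\nabla_t\log\Lambda_t$ is a sum of martingale differences. A score call contributes $\xi_x/(1+t\cdot\xi_x)$, and a sample call contributes $h(X)-\Pi_t[h]$. For small $t$, each contribution has conditional second moment at most $1+2\varepsilon$ times the price of the call. Hence

$$\mathbb E_t|\nabla_t\log\Lambda_t|^2\le(1+2\varepsilon)n. \tag{8}$$

**The lower bound.** We use the van Trees argument (Gill and Levit, 1995). Take a smooth density supported in the unit ball whose Fisher information has finite trace $I_0$. Rescale it to a density $w$ on the ball of radius $a/\sqrt n$. Draw $t$ from $w$ and the transcript from $P_t$. We may assume the risk is finite. Integration by parts in $t$ gives

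$$\mathbb E\big[(T_n-\psi(t))\cdot\nabla_t\log(w(t)\Lambda_t)\big]=\mathbb E[\nabla\cdot\psi(t)].$$

By Cauchy–Schwarz, (8) and $\mathbb E_t\nabla_t\log\Lambda_t=0$,

$$\mathcal R_n(T_n,\rho)\ge\frac{(\mathrm{Cov}_\Pi[f,h]+o(1))^2}{1+2\varepsilon+I_0/a^2}.$$

Let $n\to\infty$, then $a\to\infty$ and $\varepsilon\to0$. Taking the supremum over $h$ proves Theorem 1(i), by Proposition 1.

**Calls distributed according to $\Pi$.** Now take any non-zero $h\in C_c^\infty$ and let $x_1,\dots,x_n$ be the call locations. By (7), the right side of (8) can be replaced by

$$(1+2\varepsilon)\,\mathbb E_t\sum_{i=1}^n|\nabla h(x_i)|^2_{\Sigma^{-1}}.$$

The function $|\nabla h|^2_{\Sigma^{-1}}$ is bounded and continuous, so its empirical mean converges to $\Pi|\nabla h|^2_{\Sigma^{-1}}$ in mean square under $P$. Moreover, $\mathbb E_P\Lambda_t^2\le(1+\rho^2/n)^n\le e^{\rho^2}$. By Cauchy–Schwarz, the empirical mean also converges in mean under $P_t$, uniformly for $|t|\le a/\sqrt n$. The preceding argument now proves Proposition 2. ∎

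### A.4 Proof of Theorem 1(ii)

Fix $P$ and $\rho$, and run the algorithm under $P'\in\mathcal N_n(\rho)$. All bounds are uniform in $P'$. The differences $s'-s$ and $\Sigma'-\Sigma$ vanish outside a fixed ball and are $O(n^{-1/2})$ inside it. Consequently $\pi'/\pi=1+O(n^{-1/2})$ uniformly.

**The pilot.** Apply Chebyshev's inequality within groups and Hoeffding's inequality to the medians. All estimates on the net then have error $R^{O(1)}n^{-1/4}$, except with probability $n^{O(1)}e^{-K^2/8}=o(n^{-2})$. Nearest-neighbour extension adds an error $R^{O(1)}n^{-\alpha/(4d)}$. Since polynomials are dense in $C^1(\bar B)$, it follows that for large $n$

$$\sup_B\big(|\nabla\ell-s'|+\|\Gamma-\Sigma'\|\big)\le n^{-\nu},\qquad\nu=\alpha/(5d). \tag{9}$$

The output has norm at most $R$, so the exceptional event contributes $o(1/n)$ to the risk. Condition from now on on a pilot satisfying (9). For large $n$, the final projection can only reduce the error.

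Let $\phi=\log\pi'-\ell+\mathrm{const}$ on $B$, with $\phi(0)=0$, and let $Z=\hat\Pi[e^\phi]$. Then $|\phi|\le Rn^{-\nu}$, and $\Pi'(B^c)=O(e^{-R^\alpha})$ decays faster than every power of $n$. Thus $Z=1+o(1)$, and $\hat\pi/\pi=1+o(1)$ uniformly on $B$.

**The training objective.** Apply Lemma 1 to $\hat\Pi$ on $B$, and let $h$ be a maximizer. Subtract $h(0)$ and divide by $1+o(1)$, so that Lemma 2 applies. The polynomial bounds on $f$ and $h$ then give

$$\mathrm{Cov}_{\hat\Pi}[f,h]=\mathrm{Cov}_\Pi[f,\tilde h]+o(1),\qquad\mathrm{Var}_\Pi[\tilde h]=\mathrm{Var}_{\hat\Pi}[h]+o(1).$$

After another division by $1+o(1)$, the function $\tilde h$ is feasible in (5). Therefore

$$\kappa_1+\kappa_2\le\kappa+o(1). \tag{10}$$

In particular, $n_1$, $n_2$ and $m$ are all $n^{1-o(1)}$.

**An exact identity.** Let $\Pi'_B=e^\phi\hat\Pi/Z$, which is $\Pi'$ conditioned on $B$. Its Stein operator applied to $u$ is $\hat{\mathcal L}u+u\nabla\phi$. This has mean zero, because $u$ has compact support in $B$. Hence

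$$\Pi'_B[f]=\hat c+\Pi'_B[g]+\Theta/Z,\qquad\Theta=\hat\Pi[e^\phi u\nabla\phi]. \tag{11}$$

The left side is $\Pi'[f]+O(1/n)$. By (9), $|u\nabla\phi|\le O(n^{-\nu})|u|_\Gamma$, so $|\Theta|=O(n^{-\nu})$.

**The sample term.** If $\gamma<\infty$, then $\mathbb ET_1=\Pi'(B)\Pi'_B[g]$ and $\Pi'[|g|^21_B]\le(1+o(1))\hat\Pi|g|^2$. If $\gamma=\infty$, then $T_1=0$ and $\hat\Pi|g|^2=\kappa_1^2/n^2$. In both cases,

$$\mathbb ET_1=\Pi'_B[g]+O(1/n),\qquad\mathrm{Var}[T_1]\le(1+o(1))\kappa_1^2/n_1. \tag{12}$$

**The weights.** We have $\mathbb ED=\int_0^1x\cdot\nabla\phi(tx)\,dt=\phi(x)$. Uniformly on $B$,

$$\mathbb ED^2\le\tau^2:=R^2n^{-2\nu}+R^{O(1)}/b=o(1).$$

Independence of the $D_j$ gives

$$|\mathbb E\omega(x)-e^{\phi(x)}|\le\frac e{(K+1)!}=O(1/n),\qquad\|\omega(x)-1\|_2\le e^\tau-1=o(1).$$

**The score term.** Given $X_i$, the weight and $\bar S_i$ are independent, and

$$\mathbb E\big[|u(X_i)(\bar S_i-\nabla\ell(X_i))|^2\,\big|\,X_i\big]=\big(|u|^2_{\Sigma'}/r+|u\nabla\phi|^2\big)(X_i).$$

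By (9) and $rn^{-2\nu}\to0$, this is at most $(1+o(1))|u(X_i)|_\Gamma^2/r$. It follows that

$$\mathbb ET_2=\Theta+O(1/n),\qquad\mathrm{Var}[T_2]\le(1+o(1))\kappa_2^2/n_2. \tag{13}$$

**Normalization.** Put $\hat Z=\max(\bar\omega,1/2)$. It is independent of $T_2$, and $\|1/\hat Z-1/Z\|_2=O(m^{-1/2})$. Write

$$\frac{T_2}{\hat Z}-\frac\Theta Z=(T_2-\Theta)+(T_2-\Theta)\Big(\frac1{\hat Z}-1\Big)+\Theta\Big(\frac1{\hat Z}-\frac1Z\Big).$$

The second term has $L^2$ norm $o(1)\|T_2-\Theta\|_2=o(n^{-1/2})$, since $\kappa_2^2/n_2=O(1/n)$. The third has norm $O(n^{-\nu}m^{-1/2})=o(n^{-1/2})$.

By (11)–(13), the error before projection is $(T_1-\mathbb ET_1)+(T_2-\mathbb ET_2)$ plus a remainder of $L^2$ norm $o(n^{-1/2})$. The two main terms are independent. So $n$ times the mean square error is at most

$$(1+o(1))\,n\Big(\frac{\kappa_1^2}{n_1}+\frac{\kappa_2^2}{n_2}\Big)+o(1)\le(\kappa_1+\kappa_2)^2+o(1).$$

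Together with (10), this proves the claim. ∎

### A.5 Proof of Theorem 2

Unmarked norms and inner products are those of $L^2(\Pi)$. Let $\mathcal A=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{t\mathcal A}$. On vector fields let $Q_t=e^{t(\mathcal A-\nabla^2V)}$. We use the following known facts.

- **(F1)** $\Pi$ has Poincaré constant at most one, and $\|\mathcal Lu\|^2\le\|\nabla u\|^2+\beta\|u\|^2$ for $u\in H^1(\Pi)$. The latter follows from the identity $\Pi[(\mathcal Lu)^2]=\Pi[\mathrm{tr}((\nabla u)^2)+u\cdot\nabla^2V\,u]$.
- **(F2)** $Q_t$ is a self-adjoint contraction semigroup, with $\nabla P_t=Q_t\nabla$ and $|Q_tG|\le P_t|G|$ (Bakry, 1987).
- **(F3)** For $e\ge0$, $(P_te)(z)^2\le P_t(e^2)(x)\exp(|x-z|^2/(2t))$ (Wang, 1997).
- **(F4)** Let $X_\tau=X+\sqrt\tau N$, where $X\sim\Pi$ and $N$ is an independent standard Gaussian. For $u\in H^1(\Pi)$, put $\bar u(y)=\mathbb E[u(X)\mid X_\tau=y]$. Then $\mathbb E|\nabla\bar u(X_\tau)|^2\le\|\nabla u\|^2$ and $\mathbb E|u(X)-\bar u(X_\tau)|^2\le\tau\|\nabla u\|^2$ (Klartag and Putterman, 2021, equations (28)–(29)).
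- **(F5)** If $\mu$ is $1$-strongly log-concave, $v\in H^1(\mu)$ and $k\ge1$, then some polynomial $p$ of degree at most $k$ satisfies $\mu|v-p|^2\le(C_0/k)\,\mu|\nabla v|^2$, with $C_0$ absolute. Bizeul (2026, Theorem 1.1) gives the sharp rate and constant; see also Theorem 40 of arXiv:2612.27425.

Facts (F4) and (F5) extend to vector fields by summing over components.

**Step 1: approximation of smoothed fields.** Fix $t>0$ and let $u=Q_tv$ with $\|v\|\le1$. The spectral theorem gives $\|u\|\le1$ and $\|\mathcal Au\|\le1/t+\beta$, so $\|\nabla u\|^2\le1/t+\beta$.

For $\tau\le1$, put $u_\tau(x)=\mathbb E\bar u(x+\sqrt\tau N)$. Fact (F4) and Jensen's inequality give $\|u-u_\tau\|\le\sqrt\tau\|\nabla u\|$ and $\|\nabla u_\tau\|\le\|\nabla u\|$. Consequently

$$\|\nabla(u-u_\tau)\|^2\le2\langle\nabla u,\nabla(u-u_\tau)\rangle=-2\langle\mathcal Au,u-u_\tau\rangle\le2\sqrt\tau\,\|\mathcal Au\|\,\|\nabla u\|.$$

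The law of $X_\tau$ is $(1+\tau)^{-1}$-strongly log-concave. By (F5), there is a polynomial field $p$ of degree at most $k$ with $\mathbb E|(\bar u-p)(X_\tau)|^2\le2C_0\|\nabla u\|^2/k$. The field $u^{(k)}(x)=\mathbb Ep(x+\sqrt\tau N)$ is also polynomial of degree at most $k$. Gaussian integration by parts, followed by Bessel's inequality for $1,N_1,\dots,N_d$, gives

$$\|u_\tau-u^{(k)}\|^2+\tau\|\nabla(u_\tau-u^{(k)})\|^2\le\mathbb E|(\bar u-p)(X_\tau)|^2 .$$

With $\tau=k^{-2/3}$ we obtain

$$\|u-u^{(k)}\|_{H^1(\Pi)}\le C(t,\beta)\,k^{-1/6}. \tag{14}$$

**Step 2: the polynomial optimum is close to $\kappa$.** Let

$$\kappa^{(k)}=\inf_{\deg u\le k}\big\{\lambda\sqrt{J(u)}+\Pi|u|\big\},\qquad g=f-\Pi[f].$$

The Poincaré inequality gives $\|g\|\le1$, $\|g\|_{L^4(\Pi)}\le2$ and $\kappa/\sigma\le1$. By Lemma 1, $\kappa^{(k)}=\langle g,h\rangle$ for a pair with $\|h\|\le\lambda$ and $|G|\le1$ that satisfies (6) for all fields of degree at most $k$.

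For $u=Q_tv$ as in Step 1, (F2) and (6) give

$$\langle\nabla P_th-Q_tG,v\rangle=-\Pi[h\mathcal Lu+G\cdot u]=-\Pi\big[h\mathcal L(u-u^{(k)})+G\cdot(u-u^{(k)})\big].$$

The first equality holds for $h\in H^1(\Pi)$ by integration by parts, and extends to $L^2(\Pi)$ by continuity. By (F1) and (14), the function $e=|\nabla P_th-Q_tG|$ therefore satisfies

$$\|e\|\le\varepsilon:=C(t,\beta,\lambda)\,k^{-1/6}.$$

Set $h_1=P_{2t}h$. By (F2), $|\nabla h_1|\le1+P_te$. The set $E=\{P_t(e^2)\le\varepsilon\}$ has $\Pi(E^c)\le\varepsilon$. Fix $M>0$. By (F3), at every point within distance $2M$ of $E$,

$$P_te\le\eta:=\sqrt\varepsilon\,\exp(M^2/t).$$

Let $h_2$ be $h_1$ clipped to $[-M,M]$. It is $(1+\eta)$-Lipschitz on $E$. For two points less than $2M$ apart, this follows by integrating $\nabla h_1$ along the segment. For other pairs it follows from the range of $h_2$.

By McShane's extension theorem, there is a $(1+\eta)$-Lipschitz function $h_3:\mathbb R^d\to[-M,M]$ equal to $h_2$ on $E$. Then $\|h_3-h_2\|\le2M\sqrt\varepsilon$ and $\|h_3\|\le\lambda+2M\sqrt\varepsilon$. Hence $\sigma h_3/(1+\eta+2M\sqrt\varepsilon/\lambda)$ is feasible in (5).

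The spectral theorem and Hölder's inequality give, respectively,

$$|\langle g,h-h_1\rangle|\le\lambda\|g-P_{2t}g\|\le\lambda\sqrt{2t},$$

$$|\langle g,h_1-h_2\rangle|\le2\|h_1-h_2\|_{L^{4/3}(\Pi)}\le2\lambda^{3/2}M^{-1/2}.$$

Combining these estimates,

$$\kappa^{(k)}\le\frac\kappa\sigma+\lambda\sqrt{2t}+\frac{2\lambda^{3/2}}{\sqrt M}+\eta+2M\sqrt\varepsilon\,(1+1/\lambda).$$

Choose $t$ small, then $M$ large, then $k$ large. These choices depend only on $(\beta,\lambda,\delta)$. They give a polynomial field $u^*$ with

$$\lambda\sqrt{J(u^*)}+\Pi|u^*|\le\kappa/\sigma+\delta/3\le2. \tag{15}$$

**Step 3: the size of the coefficients.** From here on, $C$ depends only on $(\beta,\lambda,\delta)$ and may increase between occurrences. The mode of $\Pi$ has norm at most $d$. By strong log-concavity, every fixed moment of $|X|$ and $|s(X)|$ is at most $(2d)^C$.

The conditional density of one coordinate given the others lies between constant multiples of $e^{-\beta(z-z_0)^2/2}$ and $e^{-(z-z_0)^2/2}$, where $z_0$ is its mode. Equivalence of norms on univariate polynomials of degree at most $k$ therefore gives $\Pi|\partial_ip|\le C\,\Pi|p|$ for every $d$-variate polynomial $p$ of degree at most $k$.

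Iterate this bound and apply Markov's inequality. We obtain a point $x$ at which $|x|$, $|u^*(x)|$ and all derivatives of $u^*$ are at most $(2d)^C$. Taylor expansion about $x$ shows that the monomial coefficients of $u^*$ have Euclidean norm at most $(2d)^C$.

**Step 4: stochastic optimization.** Since $f$ is known, we may assume $f(0)=0$. Run SGD in the monomial basis on the convex set

$$|\theta|\le(2d)^C,\qquad|c|\le(2d)^C,\qquad\delta/(3\lambda)\le a\le2/\lambda .$$

This set contains the point given by $u^*$, $c=\Pi[f]$ and $a=\max(\sqrt{J(u^*)},\delta/(3\lambda))$. By (15), $F/\sigma\le\kappa/\sigma+2\delta/3$ at that point.

Use batches of $\lceil\sigma^2\rceil$ score calls in (4). The two batch errors are conditionally independent and have covariance at most $I$. The stochastic subgradients of $F/\sigma$ thus have second moment at most $(2d)^C$ on the constraint set.

For a convex objective on a set of diameter $D$, with subgradients of second moment at most $G_0^2$, projected SGD with step size $D/(G_0\sqrt T)$ has expected excess value at most $DG_0/\sqrt T$ at the average of its $T$ iterates (Nemirovski et al., 2009). After $(2d)^C$ steps we therefore have $\mathbb EF\le\kappa+\delta\sigma$. Polynomial fields satisfy $\Pi[\mathcal Lu]=0$, so (2) is unbiased, and (3) completes the proof. ∎
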